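# Constrained Lipschitzian Error Bounds and the Local Homology of the Solution Set

Claude

*Autonomous unpublished manuscript*

**Abstract** For a smooth unconstrained equation, a local Lipschitzian error bound is equivalent to noncriticality of the solution. The extension of noncriticality to constrained equations by Fischer, Izmailov, and Jelitte is necessary for an error bound, but is sufficient only under an additional hypothesis. We give a topological notion of noncriticality that is necessary and sufficient. Let the constraint set be closed and super-regular (for instance, convex), and let the residual be strictly semidifferentiable with respect to the locally closed solution set. Then the error bound holds if and only if, along sequences of solutions approaching the reference point, the solution set eventually has the local homology of the limiting linearized cone. It is enough to compare the lowest degrees in which homology appears. The criterion involves no uniform constant, and no tangents or normals to the solution set. We deduce topological characterizations of metric subregularity for smooth conic constraints and of error bounds for lower-$C^1$ inequalities.

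**Keywords** Constrained equation · constrained error bound · noncritical solution · local homology · metric subregularity

**Mathematics Subject Classification (2020)** 49J52 · 49J53 · 90C31 · 55N05

## 1 Introduction

This paper asks how much one must know about a solution set to decide whether a constrained local Lipschitzian error bound holds. For a set $\Omega\subset\mathbb R^n$ and a function $f:\mathbb R^n\to[0,\infty)$, let $U$ be the solution set of

$$f(u)=0\quad\text{s.t.}\quad u\in\Omega. \tag{1}$$

In the terminology of [6], $f$ provides a *local $\Omega$-error bound at $u^*\in U$* if, for some $c,\varepsilon>0$,

$$c\operatorname{dist}[u,U]\le f(u)\quad\text{for all }u\in\Omega\cap(u^*+\varepsilon\mathbb B). \tag{2}$$

The main example is $f=\|F(\cdot)\|$ with $F:\mathbb R^n\to\mathbb R^m$. In this case, (2) underlies the fast local convergence of constrained Levenberg–Marquardt and LP-Newton methods to nonisolated solutions [5, 13].

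For $\Omega=\mathbb R^n$, and under a strict differentiability assumption, Izmailov, Kurennoy, and Solodov [11] proved that (2) is equivalent to *noncriticality* of $u^*$: the regular tangent cone $\widehat T_U(u^*)$ equals $\ker F'(u^*)$. Constraints cause real difficulties [1]. Fischer, Izmailov, and Jelitte [6, Corollary 1] treated closed convex sets $\Omega$ and functions $f$ that are strictly semidifferentiable with respect to $U$. With $Z:=\{v\mid f'(u^*;v)=0\}$, they showed that

$$\widehat T_U(u^*)=T_\Omega(u^*)\cap Z \tag{3}$$

is necessary for (2). It is sufficient if the normal cone to $U$ relative to $\Omega$, taken from [20], satisfies

$$N_U(u^*;\Omega)\subset T_\Omega(u^*). \tag{4}$$

Hypothesis (4) cannot be omitted, yet it may fail even under Robinson's condition [6, Section 4].

Exact criteria of a metric nature are available. By [6, Theorem 4], strict semidifferentiability makes (2) equivalent to $Z\cap N_U(u^*;\Omega)=\{0\}$, and formulas for this normal cone are developed in [12]. Other results use normal cone inclusions with a constant that is uniform over nearby solutions [10, 22], estimates involving tangent cones and directional derivatives [9, 21], or a uniform lower bound on subgradients outside the solution set [15].

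Some links with topology are known as well. For $C^1$ equations without constraints, an error bound forces the solution set to be a manifold [2]. The Mangasarian–Fromovitz condition characterizes topological stability of compact feasible sets [8]. Recently, an Euler characteristic was used to characterize strong metric regularity of certain subdifferentials [17]. We are not aware of an earlier topological characterization of constrained error bounds.

Our main result, Theorem 3, provides one for closed super-regular $\Omega$, under the differentiability assumption of [6, Theorem 4]. It says that (2) holds exactly when, for every sequence $u^k\to u^*$ in $U$ with $T_\Omega(u^k)\to T$, the local homology of $U$ at $u^k$ is eventually that of the cone $T\cap Z$ at the origin. Hypothesis (4) disappears, and convexity of $\Omega$ is relaxed. Moreover, the tangent and normal cones to $U$ are replaced by a single topological invariant, called the depth. For a convex polyhedron $\Omega$ and a $C^1$ mapping $F$, the criterion reads

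$$\operatorname{depth}(U,u)=\operatorname{depth}\big(T_\Omega(u)\cap\ker F'(u^*),0\big)\quad\text{for all }u\in U\text{ near }u^*.$$

The right-hand side is the dimension of the cone if this cone is a subspace, and is $\infty$ otherwise. No semialgebraicity or similar tameness of $U$ is assumed.

Section 2 collects the variational and topological tools. Necessity is proved in Section 3.1 and sufficiency in Section 3.2, and the two are combined in Section 3.3. Section 4 gives special cases and examples that delimit the assumptions. Section 5 treats constraint systems.

We close with notation and standing assumptions. The norm is Euclidean, $\mathbb B$ is the closed unit ball, $\mathbb S$ the unit sphere, $P_A$ the projector onto a set $A$, and $C^\circ$ the polar of a cone $C$. By $t_k\downarrow0$ we mean $0<t_k\to0$. The Bouligand tangent cone $T_A(x)$ satisfies [18, Example 8.53]

$$\operatorname{dist}[w,T_A(x)]=\liminf_{t\downarrow0}\frac{\operatorname{dist}[x+tw,A]}{t}. \tag{5}$$

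Sets converge in the Painlevé–Kuratowski sense. For closed cones, this is uniform convergence of the distance functions on $\mathbb B$, and the closed cones form a compact metric space [18, Chapter 4]. We pass to subsequences without relabeling and discard finitely many indices when convenient. The point $u^*\in U$ is fixed, and $U$ is closed near $u^*$.

## 2 Preliminaries

The first notion below is [6, Definition 3], specialized to $f$ and $U$. The second comes from [14, Section 4].

**Definition 1 (Strict semidifferentiability)** The function $f$ is *strictly semidifferentiable at $u^*$ with respect to $U$* if, for every $w\in\mathbb R^n$, there is a number $f'(u^*;w)$ such that

$$\frac{f(x^k+t_kw^k)}{t_k}\to f'(u^*;w)\quad\text{whenever } U\ni x^k\to u^*,\ t_k\downarrow0,\ w^k\to w. \tag{6}$$

**Definition 2 (Super-regularity)** A closed set $\Omega$ is *super-regular at $u^*$* if, for every $\delta>0$,

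$$(z-\bar p)^\top(p-\bar p)\le\delta\|z-\bar p\|\,\|p-\bar p\|$$

holds for all $p\in\mathbb R^n$ and $z\in\Omega$ sufficiently close to $u^*$, and all $\bar p\in P_\Omega(p)$.

Closed sets that are convex, prox-regular, or amenable are super-regular [14, Section 4]. The following assumption is in force throughout Sections 2 and 3.

**Assumption 1** The set $\Omega$ is closed and super-regular at $u^*$, and $f$ is strictly semidifferentiable at $u^*$ with respect to $U$.

By [6, Lemma 1], $f'(u^*;\cdot)$ is continuous and positively homogeneous. Hence $Z$ is a closed cone, possibly nonconvex. If $f=\|F(\cdot)\|$ and $F$ is strictly differentiable at $u^*$, then (6) holds and $Z=\ker F'(u^*)$.

Let $E$ be the linear span of all limits of the form $\lim(y^k-x^k)/t_k$, where $x^k,y^k\to u^*$ in $U$ and $t_k\downarrow0$. By compactness of $\mathbb S$,

$$\operatorname{dist}[y-x,E]=o(\|y-x\|)\quad\text{as }x,y\to u^*\text{ in }U. \tag{7}$$

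**Lemma 1** *We have $Z+E=Z$. In particular, $E\subset Z$.*

*Proof* Let $w^k:=(y^k-x^k)/t_k\to w$ be as in the definition of $E$, and let $v\in\mathbb R^n$. Since $x^k+t_k(w^k+v)=y^k+t_kv$, (6) gives $f'(u^*;w+v)=f'(u^*;v)$. The limits $w$ form a symmetric cone, so every element of $E$ is a finite sum of them. ∎

**Lemma 2** *For every $\delta>0$, there is a neighborhood $V$ of $u^*$ such that:*

a) *$\operatorname{dist}[x+\lambda(y-x),\Omega]\le\delta\lambda\|y-x\|$ for all $x,y\in\Omega\cap V$ and $\lambda\in[0,1]$.*

b) *$\operatorname{dist}[q,\Omega]\le\delta\operatorname{diam}S$ for all finite $S\subset\Omega\cap V$ and $q\in\operatorname{conv}S$.*

*Proof* Let $V$ be a ball on which Definition 2 holds with $\delta/4$. Consider a convex combination $q=\sum_i\lambda_ix^i$ of points of $\Omega\cap V$, and let $\bar q\in P_\Omega(q)$ and $d:=\|q-\bar q\|$. Since $\|x^i-\bar q\|\le2\|x^i-q\|$,

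$$d^2=\sum_i\lambda_i(x^i-\bar q)^\top(q-\bar q)\le\frac\delta2\,d\sum_i\lambda_i\|x^i-q\|.$$

The last sum is at most $2\lambda\|y-x\|$ in case a), and at most $\operatorname{diam}S$ in case b). ∎

**Definition 3 (Admissible and exact sequences)** A sequence $(u^k)\subset U$ is *admissible*, with *limit cone* $T$, if $u^k\to u^*$ and $T_\Omega(u^k)\to T$. It is *exact* if, in addition, $T_U(u^k)\to T\cap Z$.

Every sequence in $U$ converging to $u^*$ has an admissible subsequence. For an admissible sequence, (7) and Lemma 1 give

$$\limsup_k T_U(u^k)\subset T\cap E\subset T\cap Z. \tag{8}$$

Thus, exactness implies $T\cap Z=T\cap E$.

**Lemma 3** *Let $(u^k)$ be admissible with limit cone $T$.*

a) *If $\Omega\ni y^k\to u^*$, $t_k>0$, and $(y^k-u^k)/t_k\to s$, then $s\in T$.*

b) *There are radii $\rho_k\downarrow0$ with the following property. If $x^k\in\Omega\cap(u^k+\rho_k\mathbb B)$, $0<t_k\le\rho_k$, and $w\in T\cap\mathbb S$, then $\operatorname{dist}[x^k+t_kw,\Omega]=o(t_k)$. Consequently, $T\subset\liminf_kT_\Omega(x^k)$.*

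c) *The cone $T$ is convex.*

*Proof* Lemma 2 a) and (5) give $\operatorname{dist}[y^k-u^k,T_\Omega(u^k)]=o(\|y^k-u^k\|)$, which proves a).

For b), choose a finite set $B_k$ of points $b\in\Omega$ with $0<\|b-u^k\|\le1/k$, such that every element of $T_\Omega(u^k)\cap\mathbb S$ is within $1/k$ of some $(b-u^k)/\|b-u^k\|$. Take $\rho_k\in(0,1/k]$ with $\rho_k\le\|b-u^k\|/k$ for all $b\in B_k$. Given $w$, select $b^k\in B_k$ with $(b^k-u^k)/\tau_k\to w$, where $\tau_k:=\|b^k-u^k\|$. Then also $(b^k-x^k)/\tau_k\to w$. Lemma 2 a), applied to $x^k$, $b^k$, and $\lambda=t_k/\tau_k$, gives the first assertion. Since the $t_k$ are arbitrary, the second follows from (5).

For c), let $w,w'\in T$ and $t_k:=\rho_k/k$. Using b) twice, we find $x^k,y^k\in\Omega$ with $x^k=u^k+t_kw+o(t_k)$ and $y^k=x^k+t_kw'+o(t_k)$. By a), $w+w'\in T$. ∎

We call radii as in b) *small* for $(u^k)$. They remain small when decreased. For small radii, we always write

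$$X_k:=U\cap(u^k+\rho_k\mathbb B).$$

These sets are compact for large $k$. By Lemma 3 b),

$$\text{every sequence with }x^k\in X_k\text{ has an admissible subsequence, whose limit cone contains }T. \tag{9}$$

We turn to topology. For a locally compact $X\subset\mathbb R^n$, let $H^i_c(X)$ be the Alexander–Spanier (Čech) cohomology with compact supports and rational coefficients. An open inclusion $V'\subset V$ induces a map $H_c^i(V')\to H_c^i(V)$. We use the exact sequence of a closed subset, the Mayer–Vietoris sequence, continuity under directed unions of open sets, and the following standard facts [4, Chapter II], [19, Chapter 6].

- For a compact pair $(K,K')$, the space $H_c^i(K\setminus K')$ is naturally isomorphic to $\check H^i(K,K')$, and homotopic maps of pairs induce the same map on $\check H^i$.
- $H_c^i(\mathbb R^j\times X)\cong H_c^{i-j}(X)$, and $H_c^*([0,\infty))=0$.
- If $X\subset\mathbb R^j$, then $H_c^i(X)=0$ for $i>j$.
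- (Vietoris–Begle) A continuous surjection $g:K\to Y$ of compact sets with contractible fibers induces isomorphisms $\check H^i(Y,Y')\to\check H^i(K,g^{-1}(Y'))$ for all closed $Y'\subset Y$.

**Definition 4 (Local homology and depth)** For $X$ locally compact near $x\in X$, put

$$\mathcal H_i(X,x):=\varinjlim_V\operatorname{Hom}(H^i_c(V),\mathbb Q),\qquad\operatorname{depth}(X,x):=\inf\{i\mid\mathcal H_i(X,x)\ne0\},$$

where $V$ runs through the small open neighborhoods of $x$ in $X$, and $\inf\emptyset:=\infty$.

This is the usual local Borel–Moore homology [4, Chapter V]. It depends only on the homeomorphism type of a pointed neighborhood of $x$ in $X$. If $X$ is triangulable near $x$, for example closed and semialgebraic, it equals the singular homology $H_i(X,X\setminus\{x\};\mathbb Q)$.

At an interior point of a topological $j$-manifold, $\mathcal H_j\cong\mathbb Q$ and all other groups vanish. At a boundary point, all groups vanish. In particular, for a closed convex cone $L$,

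$$\operatorname{depth}(L,0)=\begin{cases}\dim L&\text{if }L\text{ is a linear subspace},\\ \infty&\text{otherwise}.\end{cases} \tag{10}$$

The next lemma records three facts of a standard kind.

**Lemma 4** *Let $Y\subset\mathbb R^j$ be nonempty and locally compact.*

a) *Some $y\in Y$ satisfies $\operatorname{depth}(Y,y)\le j$.*

b) *If $\mathcal H_j(Y,y)\neq0$, then $y$ is an interior point of $Y$ in $\mathbb R^j$.*

c) *Let $L$ be a closed cone, and $W$ a $j$-dimensional subspace with $L+W=L$. If $\operatorname{depth}(L,0)\le j$, then $L=W$.*

*Proof* For $y\in Y$, the exact sequence $H_c^0(Y)\to H_c^0(\{y\})\to H_c^1(Y\setminus\{y\})$ shows that $H_c^i(V)\ne0$ for some $i$ and some relatively open $V\subset Y$. Choose such a pair with $i$ maximal. Then $i\le j$, and $H_c^{i+1}$ vanishes on all open subsets of $Y$. By the Mayer–Vietoris sequence and continuity, $H_c^i(V)$ is generated by the images of the spaces $H_c^i(V_\alpha)$, for any open cover $(V_\alpha)$ of $V$. Hence a nonzero functional on $H_c^i(V)$ cannot have zero germ at every point of $V$. This proves a).

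For b), suppose that $y$ is not an interior point, and let $B$ be an open ball around $y$, so small that $Y\cap B$ is closed in $B$. Consider the exact sequence

$$H_c^j(B\setminus Y)\to H_c^j(B)\to H_c^j(Y\cap B)\to0.$$

The first map is onto, because $B\setminus Y$ contains an open ball. Thus $H_c^j(Y\cap B)=0$ for all small $B$, and $\mathcal H_j(Y,y)=0$.

For c), write $L=W\oplus L_0$ with $L_0:=L\cap W^\perp$. If $L_0\ne\{0\}$, the sets $V_r:=\{w\in L_0\mid\|w\|<r\}$ are connected and noncompact, so $H_c^0(V_r)=0$. The origin has a neighborhood base in $L$ consisting of sets homeomorphic to $\mathbb R^j\times V_r$. Therefore $\mathcal H_i(L,0)=0$ for all $i\le j$. ∎

The last lemma of this section is a local form of Michael's retraction argument for paraconvex sets [16].

**Lemma 5** *Let $A\subset\mathbb R^n$ be closed, $a\in A$, and $\rho>0$. Suppose that*

$$\operatorname{dist}[q,A]\le\tfrac18\operatorname{diam}S\quad\text{for all }q\in\operatorname{conv}S \tag{11}$$

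*holds for every finite $S\subset A\cap(a+\rho\mathbb B)$. Then there is a continuous map $R:\{p\mid\|p-a\|<\rho/5\}\to A$ with $\|R(p)-p\|\le4\operatorname{dist}[p,A]$. In particular, a nonempty compact set $A$ that satisfies (11) for all its finite subsets is contractible.*

*Proof* Put $d:=\operatorname{dist}[\cdot,A]$. Let $(\phi_x)_{x\in A}$ be a locally finite partition of unity on $\mathbb R^n\setminus A$, subordinate to the sets $\{p\mid\|p-x\|<2d(p)\}$. Define $\sigma(p):=\sum_x\phi_x(p)x$ outside $A$, and $\sigma(p):=p$ on $A$. Then $\|\sigma(p)-p\|\le2d(p)$, and $\sigma$ is continuous.

On $O:=\{p\mid\|p-a\|+4d(p)<\rho\}$, (11) gives $d(\sigma(p))\le d(p)/2$, whence $\sigma(O)\subset O$. The iterates satisfy $\|\sigma^{i+1}(p)-\sigma^i(p)\|\le2^{1-i}d(p)$, so they converge uniformly on $O$. Their limit is the required map $R$, because $O$ contains the stated ball. For the last assertion, take $\rho$ large. Then $R$ retracts $\operatorname{conv}A$ onto $A$. ∎

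## 3 Main Results

We first show that a failure of the error bound can be located at a limit cone beyond which all sequences are exact.

**Definition 5 (Critical pair)** A pair $(T,v)$ is *critical* if there are an admissible sequence $(u^k)$ with limit cone $T$ and vectors $v^k\in T_U(u^k)^\circ\cap\mathbb S$ such that $v^k\to v\in T\cap Z$.

A sequence generating a critical pair is not exact, since $w^k\in T_U(u^k)$ and $w^k\to v$ would give $1=\lim(v^k)^\top w^k\le0$. For a closed cone $T$, we consider the property

$$\text{every admissible sequence whose limit cone strictly contains }T\text{ is exact.} \tag{12}$$

**Lemma 6** *If (2) holds, then every admissible sequence is exact. If (2) fails, then there is a critical pair $(T,v)$ such that $T$ satisfies (12).*

*Proof* We begin with the projection argument of [20] and [6, Theorem 4]. The bound (2) fails if and only if there is a sequence with

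$$\Omega\setminus U\ni p^k\to u^*,\qquad f(p^k)=o(\operatorname{dist}[p^k,U]). \tag{13}$$

Given such a sequence, take $\bar p^k\in P_U(p^k)$. The unit vectors $(p^k-\bar p^k)/\|p^k-\bar p^k\|$ belong to $T_U(\bar p^k)^\circ$. By Lemma 3 a) and (6), a subsequence of $(\bar p^k)$ generates a critical pair.

Now let $(x^k)$ be admissible with limit cone $T'$, but not exact, and let $(\rho_k)$ be small radii for it. By (8), there are $w\in T'\cap Z\cap\mathbb S$ and $\delta>0$ with $\operatorname{dist}[w,T_U(x^k)]>\delta$ along a subsequence. By (5), we can choose $t_k\in(0,\rho_k/4]$ with $\operatorname{dist}[x^k+t_kw,U]\ge\delta t_k$. Lemma 3 b) provides $p^k\in\Omega$ with $p^k=x^k+t_kw+o(t_k)$, and $f(p^k)=o(t_k)$ by (6). Hence (13) holds, which proves the first assertion. Moreover, $\|\bar p^k-x^k\|\le2\|p^k-x^k\|\le\rho_k$. By Lemma 3 b), the cone of the resulting critical pair contains $T'$.

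Finally, suppose that (2) fails. The set of critical pairs is then nonempty. It is closed by a diagonal argument, hence compact. The function $T\mapsto\int_{\mathbb B}\operatorname{dist}[w,T]\,dw$ is continuous on closed cones, and strictly decreasing with respect to inclusion. Let $(T,v)$ minimize it among critical pairs. Then no critical pair has a cone strictly containing $T$, and the preceding paragraph yields (12). ∎

The next lemma is used for both necessity and sufficiency. When $T\cap Z$ is a subspace, the projection of $U$ onto it need not be locally injective (see Example 1). Under (12), it nevertheless preserves local homology.

**Lemma 7** *Let $(u^k)$ be admissible with limit cone $T$ and small radii $(\rho_k)$. Suppose that (12) holds and that $L:=T\cap Z$ is a subspace. Let $\pi$ be the orthogonal projector onto $L$, and put $Y_k:=\pi(X_k-u^k)$. Then there are $\varepsilon_k\to0$ such that, for all large $k$,*

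$$\|x-u^k-\pi(x-u^k)\|\le\varepsilon_k\|\pi(x-u^k)\|\quad\text{for all }x\in X_k, \tag{14}$$

*and $\mathcal H_i(U,u^k)\cong\mathcal H_i(Y_k,0)$ for all $i$.*

*Proof* If $x^k\in X_k\setminus\{u^k\}$ along a subsequence, all cluster points of $(x^k-u^k)/\|x^k-u^k\|$ lie in $T\cap E\subset L$, by Lemma 3 a). This gives (14). Consider the fibers

$$\{x\in X_k\mid\pi(x-u^k)=y\},\qquad y\in Y_k,\quad\|y\|\le\rho_k/2.$$

Each is compact and contained in $u^k+y+\varepsilon_k\rho_k\mathbb B$. We claim that, for large $k$, each satisfies (11) for all its finite subsets.

Suppose not. Along a subsequence, there are fibers $\Phi_k$, finite sets $S_k\subset\Phi_k$, and points $q^k\in\operatorname{conv}S_k$ such that $r_k:=\operatorname{diam}S_k$ and $d_k:=\operatorname{dist}[q^k,\Phi_k]$ satisfy

$$r_k/8<d_k\le r_k=o(\rho_k).$$

Let $z^k$ minimize the convex function

$$\psi_k(x):=\|x-q^k\|+4\|\pi(x-q^k)\|$$

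over $X_k$. Comparison with the points of $\Phi_k$ gives $\psi_k(z^k)\le d_k$. Hence $\|z^k-u^k\|<\rho_k$, so $z^k$ is a local minimizer of $\psi_k$ on $U$. Thus

$$\psi_k'(z^k;w)\ge0\quad\text{for all }w\in T_U(z^k). \tag{15}$$

By (9), we may assume that $(z^k)$ is admissible with limit cone $T'\supset T$.

Some $x^k\in S_k$ satisfies $\|x^k-z^k\|\ge r_k/2$, whereas $\|\pi(x^k-z^k)\|=\|\pi(q^k-z^k)\|\le r_k/4$. A cluster point $s$ of $(x^k-z^k)/\|x^k-z^k\|$ therefore lies outside $L$. On the other hand, $s\in T'\cap E\subset T'\cap Z$ by Lemma 3 a). Hence $T'\ne T$, and (12) gives

$$T_U(z^k)\to T'\cap Z\supset L. \tag{16}$$

Assume that $\pi(q^k-z^k)\ne0$ along a subsequence. We may suppose that $e^k:=\pi(q^k-z^k)/\|\pi(q^k-z^k)\|$ converges to some $w\in L$. By (16), there are $w^k\in T_U(z^k)$ with $w^k\to w$. Then

$$\psi_k'(z^k;w^k)\le\|w^k\|-4(e^k)^\top w^k\to-3,$$

contrary to (15).

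Consequently, $z^k\in\Phi_k$ and $\|q^k-z^k\|=d_k$ for large $k$. We may now suppose that $e^k:=(q^k-z^k)/d_k$ converges to a unit vector $w$, and $\pi w=0$. Lemma 2 b) gives $\operatorname{dist}[q^k,\Omega]=o(d_k)$, so $w\in T'$ by Lemma 3 a). Furthermore, $q^k-z^k$ is a convex combination of the vectors $x-z^k$, $x\in S_k$, whose lengths are at most $2r_k\le16d_k$. Thus $w\in E$ by (7). Again, (16) provides $w^k\in T_U(z^k)$ with $w^k\to w$, and

$$\psi_k'(z^k;w^k)=-(e^k)^\top w^k+4\|\pi w^k\|\to-1.$$

This contradicts (15) and proves the claim.

By Lemma 5, the fibers are contractible for large $k$. For $0<r<\rho_k/2$, the Vietoris–Begle theorem yields isomorphisms

$$H_c^i(\{y\in Y_k\mid\|y\|<r\})\cong H_c^i(\{x\in X_k\mid\|\pi(x-u^k)\|<r\}),$$

compatible with decreasing $r$. By (14), the sets on the right form a base of open neighborhoods of $u^k$ in $U$. Dualizing and passing to the limit completes the proof. ∎

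### 3.1 Necessary Conditions for the Error Bound

**Theorem 1** *Let Assumption 1 hold, and let $f$ provide a local $\Omega$-error bound at $u^*$. If $(u^k)$ is admissible with limit cone $T$, then $L:=T\cap Z$ is convex and, for all large $k$,*

$$\mathcal H_i(U,u^k)\cong\mathcal H_i(L,0)\quad\text{for all }i.$$

*Proof* By Lemma 6, all admissible sequences are exact. In particular, (12) holds, no critical pair exists, and $L=T\cap E$ is convex. Fix small radii $(\rho_k)$.

*Case 1: $L$ is a subspace.* By Lemma 7, it suffices to show that $L\cap(\rho_k/8)\mathbb B\subset Y_k$ for large $k$. Otherwise, along a subsequence, take $y^k\in L\setminus Y_k$ with $\|y^k\|\le\rho_k/8$. Let $z^k$ minimize $\|\pi(x-u^k)-y^k\|$ over $x\in X_k$. Comparison with $x=u^k$ gives $\|\pi(z^k-u^k)\|\le\rho_k/4$, so $\|z^k-u^k\|<\rho_k$ by (14). Hence the nonzero vector $y^k-\pi(z^k-u^k)$ belongs to $L\cap T_U(z^k)^\circ$. After normalizing it and using (9), we obtain a critical pair, a contradiction.

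*Case 2: $L$ is not a subspace.* We must show that $\mathcal H_*(U,u^k)=0$. We do this by pushing $U$ off the point $u^k$.

First, let $S_k\subset U$ be finite sets shrinking to $u^*$, with $r_k:=\operatorname{diam}S_k>0$. Take $x^k\in S_k$, $q^k\in\operatorname{conv}S_k$, and $p^k\in P_\Omega(q^k)$. By Lemma 2 b), $p^k=q^k+o(r_k)$. By (7), all cluster points of the bounded sequence $(p^k-x^k)/r_k$ lie in $E\subset Z$. Thus (6) and (2) give $\operatorname{dist}[q^k,U]=o(r_k)$. Lemma 5 therefore provides a continuous map $R$ from a neighborhood of $u^*$ into $U$ with $\|R(p)-p\|\le4\operatorname{dist}[p,U]$.

Since $L=T\cap E$ is not a subspace, there are $v\in L\cap\mathbb S$ and $\delta\in(0,1)$ with $\operatorname{dist}[-v,T]>\delta$. Lemma 3 b), (6), and (2) show that $\operatorname{dist}[x^k+t_kv,U]=o(t_k)$ for any choice of $x^k\in X_k$ and $t_k\in(0,\rho_k]$. Together with Lemma 3 a), this gives, for large $k$,

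$$\|R(x+tv)-x-tv\|\le\delta t<\|u^k-x-tv\|\quad\text{for all }x\in X_k,\ t\in(0,\rho_k]. \tag{17}$$

Fix such a $k$ and $r\in(0,\rho_k]$. Put $K:=U\cap(u^k+r\mathbb B)$ and $K_s:=\{x\in K\mid\|x-u^k\|\ge s\}$. For $x\in K$ and $\lambda\in[0,1]$, define

$$\Gamma_\lambda(x):=R\big(x+\tfrac\lambda2(r-\|x-u^k\|)v\big).$$

By (17), $\|\Gamma_\lambda(x)-x\|\le r-\|x-u^k\|$. So $\Gamma_\lambda$ maps $K$ into itself and fixes $K_r$, and $\Gamma_0$ is the identity. Also by (17), $u^k\notin\Gamma_1(K)$. Hence $\Gamma_1(K)\subset K_s$ for some $s\in(0,r)$.

The inclusion $(K,K_r)\to(K,K_s)$ is thus homotopic to a map that factors through $(K_s,K_s)$. Therefore $H_c^*(K\setminus K_s)\to H_c^*(K\setminus K_r)$ is zero. As $r$ is arbitrarily small, $\mathcal H_*(U,u^k)=0$. ∎

### 3.2 A Sufficient Condition for the Error Bound

A small part of the information in Theorem 1 is enough for the converse. We regard the following condition as *topological noncriticality* of $u^*$.

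**Condition 1** For every admissible sequence $(u^k)$ with limit cone $T$,

$$\operatorname{depth}(U,u^k)=\operatorname{depth}(T\cap Z,0)\quad\text{for all large }k.$$

**Theorem 2** *Under Assumption 1, Condition 1 implies that $f$ provides a local $\Omega$-error bound at $u^*$.*

*Proof* Suppose that (2) fails. By Lemma 6, there is a critical pair $(T,v)$ satisfying (12). Let $(u^k)$ and $(v^k)$ generate it. Since $v^k\in T_U(u^k)^\circ$, we can choose small radii such that $(v^k)^\top(x-u^k)\le\|x-u^k\|/k$ on $X_k$. Hence, along any subsequence,

$$x^k\in X_k,\quad t_k>0,\quad (x^k-u^k)/t_k\to s\qquad\Longrightarrow\qquad v^\top s\le0. \tag{18}$$

Put

$$L:=T\cap Z,\qquad W:=T\cap(-T)\cap E,\qquad j:=\dim W.$$

By Lemmas 1 and 3 c), $W$ is a subspace contained in $L$. We prove that $L=W$, distinguishing two cases.

*Case 1: For infinitely many $k$, the inequality $\operatorname{dist}[y-x,W]\le\|y-x\|/2$ holds for all $x,y\in U$ in some neighborhood of $u^k$.*

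For these $k$, the orthogonal projector onto $W$ is injective on a compact neighborhood of $u^k$ in $U$. So some open neighborhood of $u^k$ in $U$, contained in $X_k$, is homeomorphic to a locally compact subset of $W$. Lemma 4 a) gives $x^k\in X_k$ with $\operatorname{depth}(U,x^k)\le j$.

By (9), we may assume that $(x^k)$ is admissible with limit cone $T'\supset T$. Put $L':=T'\cap Z$. Since $T'$ is a convex cone containing $W$, Lemma 1 yields $L'+W=L'$. Condition 1 gives $\operatorname{depth}(L',0)\le j$, so $L'=W$ by Lemma 4 c). From $W\subset L\subset L'$, we obtain $L=W$.

*Case 2: Case 1 does not occur.*

For all large $k$, there are $x^k,y^k\in U$ within $\rho_k/k$ of $u^k$ such that $\operatorname{dist}[y^k-x^k,W]>\|y^k-x^k\|/2$. We may assume that $(y^k-x^k)/\|y^k-x^k\|\to s\in E\setminus W$. Interchanging the two sequences if necessary, we have $s\notin T$. By (9) and Lemma 3 a), we may also assume that $(x^k)$ is admissible with a limit cone $T'\supset T\cup\{s\}$. It is exact by (12), whence $L\subset T'\cap Z\subset E$. Thus $L=T\cap E$ is a convex cone with lineality space $W$.

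Suppose that $L\ne W$. Adding to $v$ a small positive multiple of an element of $L\setminus W$, we obtain $w\in L\setminus W$ with $v^\top w>0$. In particular, $-w\notin T$. Choose a closed convex cone $C$, so narrow that

$$w\in\operatorname{int}C,\qquad(-C)\cap T=\{0\},\qquad v^\top e>0\ \text{ for all }e\in C\setminus\{0\}.$$

In the spirit of Bishop and Phelps [3], let $z^k$ maximize $v^\top x$ over the nonempty compact set

$$U\cap\big(x^k+(C\cap\tfrac{\rho_k}2\mathbb B)\big)\subset X_k.$$

We may assume that $(z^k)$ is admissible with limit cone $T''\supset T$. If $z^k=x^k$ infinitely often, then $T''=T'$. Otherwise, Lemma 3 a), applied to the normalized vectors $x^k-z^k$, shows that $T''$ contains a unit vector of $-C$. In both situations $T''\ne T$, so $(z^k)$ is exact by (12).

Since $w\in T''\cap Z$, the cone $T_U(z^k)$ meets $\operatorname{int}C$ for large $k$. Hence $U$ contains points of $z^k+(C\setminus\{0\})$ arbitrarily close to $z^k$. These points lie in $x^k+C$ and have a larger objective value. Maximality forces $\|z^k-x^k\|=\rho_k/2$. But then $(z^k-u^k)/(\rho_k/2)$ has a cluster point in $C\cap\mathbb S$, contrary to (18). So $L=W$ in this case, too.

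We have shown that $L$ is a $j$-dimensional subspace. Condition 1 now gives $\mathcal H_j(U,u^k)\neq0$ for large $k$. By Lemma 7 and Lemma 4 b), $Y_k$ is a neighborhood of $0$ in $L$. As $v\in L$, there are $x^k\in X_k$ and $t_k>0$ with $\pi(x^k-u^k)=t_kv$. By (14), $(x^k-u^k)/t_k\to v$. This contradicts (18), because $\|v\|=1$. ∎

### 3.3 A Topological Criterion for the Error Bound

**Theorem 3** *Let $\Omega$ be closed and super-regular at $u^*$, let $U$ be closed near $u^*$, and let $f$ be strictly semidifferentiable at $u^*$ with respect to $U$. Put $Z=\{v\mid f'(u^*;v)=0\}$. The following statements are equivalent, where b)–d) are required for every sequence $u^k\to u^*$ in $U$ and every cone $T$ with $T_\Omega(u^k)\to T$.*

a) *The function $f$ provides a local $\Omega$-error bound at $u^*$.*

b) *$T_U(u^k)\to T\cap Z$.*

c) *For all large $k$, $\mathcal H_i(U,u^k)\cong\mathcal H_i(T\cap Z,0)$ for all $i$.*

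d) *For all large $k$, $\operatorname{depth}(U,u^k)=\operatorname{depth}(T\cap Z,0)$.*

*Proof* Lemma 6 and the observation following Definition 5 show that a) and b) are equivalent. Theorem 1 gives a) ⇒ c), the implication c) ⇒ d) is immediate, and d) ⇒ a) is Theorem 2. ∎

The equivalence of a) and b) is a primal counterpart of [6, Theorem 4] and rests on the same projection argument. The main content of Theorem 3 is the equivalence with c) and d).

## 4 Discussion and Special Cases

Statement b) shows what is missing from (3). A super-regular set is Clarke regular [14], so every limit cone contains $T_\Omega(u^*)$. Also, $\widehat T_U(u^*)$ is the inner limit of the cones $T_U(u)$ as $u\to u^*$ in $U$ [18, Theorem 6.26]. Hence b) implies (3). However, (3) tests only the smallest of the cones $T\cap Z$.

A convex polyhedron has finitely many tangent cones, so they are eventually constant along an admissible sequence. This removes all limits from the criterion.

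**Corollary 1** *Let $\Omega$ be a convex polyhedron, and let $f$ be strictly semidifferentiable at $u^*$ with respect to $U$. Then (2) holds if and only if*

$$\operatorname{depth}(U,u)=\operatorname{depth}(T_\Omega(u)\cap Z,0)\quad\text{for all }u\in U\text{ near }u^*.$$

If $U$ is a manifold with boundary, as every closed convex set is, then (10) turns Theorem 3 into a test in which homology no longer appears.

**Corollary 2** *Let Assumption 1 hold and let $Z$ be convex. Suppose that $U$ is, near $u^*$, a topological $d$-manifold with possibly empty boundary. Then (2) holds if and only if $T\cap Z$ is a $d$-dimensional subspace for every admissible sequence of interior points of this manifold, and is not a subspace for any admissible sequence of boundary points.*

Without constraints, one point suffices. The projection used in the next proof is classical in the study of topological submanifolds [7].

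**Corollary 3** *Let $\Omega=\mathbb R^n$, and let $f$ be strictly semidifferentiable at $u^*$ with respect to $U$. Then (2) holds if and only if $Z$ is a subspace and $\mathcal H_{\dim Z}(U,u^*)\ne0$.*

*Proof* If (2) holds, exactness gives $Z=E$, and Theorem 1 applies to the constant sequence. Conversely, by (7) and Lemma 1, the orthogonal projector onto $Z$ is injective on a compact neighborhood of $u^*$ in $U$. By Lemma 4 b), $U$ is a topological manifold of dimension $\dim Z$ near $u^*$. Hence Condition 1 holds. ∎

In the following examples, $u^*=0$, and $f=|F|$ whenever $F$ is specified. The first shows that homology cannot be replaced by homeomorphism type or by dimension.

**Example 1** Let $\Omega:=\mathbb R\times\mathbb R^2_+$ and $F(u):=u_2+u_3-u_1^p$, with an integer $p\ge2$. Then $Z=\{v\mid v_2+v_3=0\}$. The set $U\setminus\{0\}$ is a surface with boundary. The cone $T_\Omega(u)\cap Z$ is a plane at its interior points and a half-plane at its boundary points, so the depths agree there. At the origin, this cone is a line.

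For even $p$, the set $U$ is homeomorphic to the cone over two disjoint segments, which has depth $1$ at its vertex. For odd $p$, it is homeomorphic to the cone over one segment, which has depth $\infty$ there. By Corollary 1, the error bound holds exactly for even $p$. For even $p$, Robinson's condition fails, and so does (4): projecting $(t,0,0)$ onto $U$ gives $(0,-1,-1)\in N_U(0;\Omega)$.

Next, imposing (3) at all solutions does not make it sufficient.

**Example 2** Let $\Omega:=\mathbb R_+\times\mathbb R\times\mathbb R_+$ and $F(u):=u_3-u_2^2(u_1-u_2^2)$. Then $U$ is a smooth graph over $\{u_1\ge u_2^2\}$, and direct differentiation gives $\widehat T_U(u)=T_\Omega(u)\cap\ker F'(u)$ for every $u\in U$. For $t\neq0$, however, $u=(t^2,t,0)$ is a boundary point of this surface, while $T_\Omega(u)\cap\ker F'(0)$ is a plane. So (2) fails. Indeed, at $(0,t,0)$ the residual is $t^4$, and the distance to $U$ is of order $t^2$.

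Beyond polyhedra, limits of tangent cones are needed, even if $\Omega$ is convex and $F$ is linear.

**Example 3** Let $F(u):=u_3$ and

$$\Omega:=\{u\in\mathbb R^3\mid u_3\ge0,\ u_3\ge u_2,\ u_3\ge|t|(u_2+2tu_1-t^2)\ \ \forall t\in[-1,1]\}.$$

Near the origin, $U=\{u\mid u_2\le-u_1^2,\ u_3=0\}$, and $T_U(u)=T_\Omega(u)\cap Z$ at each of its points. Thus the equality in Corollary 1 holds. Nevertheless, (2) fails along the points $(s,0,2s^3)\in\Omega$ as $s\downarrow0$.

Neither part of Assumption 1 can be replaced by its usual weaker version.

**Example 4** The set $\Omega:=\{(t,0,0)\mid t\in\mathbb R\}\cup\{(t,t^2,t^4)\mid t\in\mathbb R\}$ is Clarke regular everywhere. For $F(u):=u_3$, the set $U$ and all cones $T\cap Z$ equal the first coordinate axis. So b)–d) of Theorem 3 hold, but (2) fails along the second curve.

The same happens for $\Omega=\mathbb R^2$ and $f(u):=\min\{|u_2|,\,|u_2-u_1^2|+u_1^4\}$, along the points $(t,t^2)$. This function is locally Lipschitz and semidifferentiable at the origin.

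Finally, like [6, Theorem 4], we assume (6) for all directions. By contrast, [6, Corollary 1] needs it only on $T_\Omega(u^*)$, and the sufficient condition in [6, Theorem 3] needs no derivative. Our theorem does not contain those results under their weaker smoothness requirements. An exact criterion, however, cannot be based solely on $U$, $\Omega$, and the restriction of $f'(u^*;\cdot)$ to $T_\Omega(u^*)$.

**Example 5** Let $\Omega:=\mathbb R\times\mathbb R_+^2$, and consider

$$f_1(u):=|u_2-u_1^2|+|u_3-u_1^2|,\qquad f_2(u):=|u_2+u_3-2u_1^2|+(u_2-u_3)^2.$$

Both functions satisfy Assumption 1, with the same solution curve $\{(t,t^2,t^2)\mid t\in\mathbb R\}$ and the same derivative $v_2+v_3$ on $T_\Omega(0)$. The cone $Z$ is the first coordinate axis for $f_1$, and a plane for $f_2$. By Corollary 1, only $f_1$ provides an error bound.

## 5 Application to Constraint Systems

Let $G:\mathbb R^n\to\mathbb R^m$, let $D\subset\mathbb R^m$ be closed, and let $x^*\in M:=G^{-1}(D)$. The system $G(x)\in D$ is *metrically subregular at $x^*$* if, for some $c>0$,

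$$c\operatorname{dist}[x,M]\le\operatorname{dist}[G(x),D]\quad\text{for all }x\text{ near }x^*. \tag{19}$$

The right-hand side is usually not strictly semidifferentiable with respect to $M$, but a slack variable removes this obstacle. The resulting criterion covers all closed convex sets $D$, including second-order and semidefinite cones.

**Corollary 4** *Let $G$ be strictly differentiable at $x^*$, and let the closed set $D$ be super-regular at $G(x^*)$. Then (19) holds if and only if, whenever $M\ni x^k\to x^*$ and $T_D(G(x^k))\to T$,*

$$\operatorname{depth}(M,x^k)=\operatorname{depth}\big(\{v\mid G'(x^*)v\in T\},0\big)\quad\text{for all large }k.$$

*Proof* Put $\Omega:=\mathbb R^n\times D$, $f(x,y):=\|G(x)-y\|$, and $u^*:=(x^*,G(x^*))$. Assumption 1 holds, and $Z$ is the graph of $G'(x^*)$. Near $x^*$, the mapping $G$ has a Lipschitz constant $\ell$. So $U$, the graph of $G$ over $M$, is closed near $u^*$ and locally homeomorphic to $M$. For $(x,y)\in\Omega$ near $u^*$,

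$$\operatorname{dist}[x,M]\le\operatorname{dist}[(x,y),U]\le f(x,y)+(1+\ell)\operatorname{dist}[x,M].$$

Moreover, $\operatorname{dist}[G(x),D]\le f(x,y)$, with equality for $y\in P_D(G(x))$. Thus (2) and (19) are equivalent. Since $(\mathbb R^n\times T)\cap Z$ is linearly isomorphic to $\{v\mid G'(x^*)v\in T\}$, Theorem 3 gives the assertion. ∎

Consider in particular a finite system

$$g_i(x)=0\quad(i\in I_0),\qquad g_i(x)\le0\quad(i\in I_1), \tag{20}$$

with feasible set $M$ and active index sets $J(x):=\{i\in I_1\mid g_i(x)=0\}$. For $J\subset I_1$, put

$$\nu(J):=n-\operatorname{rank}\{\nabla g_i(x^*)\mid i\in I_0\cup J\}$$

if $\sum_{i\in I_0\cup J}\lambda_i\nabla g_i(x^*)=0$ has a solution with $\lambda_i>0$ for all $i\in J$. Otherwise, put $\nu(J):=\infty$.

**Corollary 5** *Let the functions $g_i$ be strictly differentiable at $x^*\in M$. Then (20) is metrically subregular at $x^*$ if and only if*

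$$\operatorname{depth}(M,x)=\nu(J(x))\quad\text{for all }x\in M\text{ near }x^*.$$

*Proof* Apply Corollary 4 with $D=\{0\}^{I_0}\times\mathbb R_-^{I_1}$, which has finitely many tangent cones. The linearized cone associated with $J$ has the polar

$$\operatorname{span}\{\nabla g_i(x^*)\mid i\in I_0\}+\operatorname{cone}\{\nabla g_i(x^*)\mid i\in J\}.$$

This is a subspace exactly when the multipliers in the definition of $\nu(J)$ exist. By (10), the linearized cone has depth $\nu(J)$. ∎

This yields an invariance property. Suppose that two such systems have the same function $\nu$, and that a local homeomorphism between their feasible sets matches the reference points and preserves active index sets. Then both systems are metrically subregular, or neither is. The homeomorphism need not be Lipschitz or even Hölder continuous.

Our last result concerns lower-$C^1$ functions [18, Definition 10.29]. They include finite convex and weakly convex functions, as well as maxima of compact families of smooth functions.

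**Corollary 6** *Let $\varphi:\mathbb R^n\to\mathbb R$ be lower-$C^1$, let $\varphi(x^*)=0$, and put $M:=\{x\mid\varphi(x)\le0\}$. The bound $c\operatorname{dist}[x,M]\le\max\{\varphi(x),0\}$ holds near $x^*$ for some $c>0$ if and only if the following is true. Whenever $x^k\to x^*$, $\varphi(x^k)=0$, and $\partial\varphi(x^k)\to\Delta$, one has, for all large $k$,*

$$\operatorname{depth}(M,x^k)=\begin{cases}n-\dim\Delta&\text{if }0\in\operatorname{ri}\Delta,\\ \infty&\text{otherwise}.\end{cases}$$

*Proof* By [18, Theorem 10.31], $\varphi$ is locally Lipschitz and regular, and $\partial\varphi(x)$ is the convex hull of the active gradients in a local max-representation. These gradients are jointly continuous and the index set is compact. Hence, for every $\delta>0$,

$$\varphi(y)\ge\varphi(x)+\xi^\top(y-x)-\delta\|y-x\|\quad\text{for all }x,y\text{ near }x^*\text{ and }\xi\in\partial\varphi(x).$$

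The nonzero normals to $D:=\operatorname{epi}\varphi$ are the positive multiples of the vectors $(\xi,-1)$. So $D$ is super-regular at $(x^*,0)$. With $G(x):=(x,0)$, local Lipschitz continuity makes the stated bound equivalent to (19).

Along sequences with $\varphi(x^k)<0$, both depths in Corollary 4 equal $n$. Along sequences with $\varphi(x^k)=0$, it suffices to consider subsequences on which the uniformly bounded convex sets $\partial\varphi(x^k)$ converge to some $\Delta$. The cones $T_D(x^k,0)$ are the epigraphs of the support functions of these sets, and they converge to the epigraph of the support function of $\Delta$. The linearized cone is therefore $\{v\mid\xi^\top v\le0\ \forall\xi\in\Delta\}$. If $0\in\operatorname{ri}\Delta$, it equals $\Delta^\perp$. Otherwise, proper separation of $0$ and $\Delta$ shows that it is not a subspace. Now use (10). ∎
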